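# Exchanging Only Feasible Points: A Nearly Optimal Loopless EXTRA for Distributed Optimization on Closed Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In EXTRA-type methods the nodes exchange only their iterates. When the feasible set consists of sparse vectors or low-rank matrices, an iterate is far shorter than a gradient. We determine how fast a network can reach stationarity with such messages. We propose feasible-message EXTRA (FM-EXTRA), a loopless randomized algorithm in which every message is one feasible point. It allows any closed set and any shared lower semicontinuous regularizer whose joint proximal map is available. The local costs must be smooth with bounded heterogeneity, and the objective must be bounded below. On any connected undirected graph and from arbitrary feasible points, FM-EXTRA reaches expected $\epsilon$-stationarity in $O(\epsilon^{-3})$ rounds, with no dependence on dimension or curvature. We also prove that the exponent 3 cannot be improved on any fixed network. There are sets of sparse vectors whose points take $\tilde O(s)$ bits at polynomial precision, and on which every randomized protocol must exchange $\tilde\Omega(s\epsilon^{-3})$ bits. For feasible messages of polynomial precision, the best worst-case rate of the squared residual is therefore $K^{-2/3}$ up to logarithms, whereas unrestricted messages give $1/K$.

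## 1. Introduction

In distributed optimization, the nodes of a network minimize the average of their private costs by communicating with their neighbors. The model being learned is often structured: it may be orthogonal, sparse, of low rank or quantized. Such a model can have a short description even when the ambient dimension is very large.

In Euclidean spaces, distributed gradient descent [1] is biased under a constant stepsize. Gradient tracking [4] removes the bias by transmitting gradient estimates. EXTRA [2] and its proximal version PG-EXTRA [3] remove it while transmitting only iterates. Nonconvex regularizers were studied in [5], where a constant stepsize leads to stationary points of a penalized problem.

On compact manifolds, exact methods have been obtained by tracking [6, 7, 8] and by EXTRA-type corrections [9, 10]. Their analyses need a smooth feasible set and initial points close to consensus. Xiong et al. [11] asked whether the iterate-only framework extends to composite problems with geometric constraints, and proposed PR-EXTRA for smooth manifolds and convex regularizers.

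Exchanging iterates saves the most on sets that this theory excludes. An $s$-sparse iterate in $\mathbb R^d$ takes about $s\log d$ bits, while a gradient has $d$ entries. General compression schemes [12, 13] can also send $s$ entries per round, but their round bounds then grow with $d/s$. Communication sublinear in $d$ is known for learning linear models [14]. Lower bounds have been proved for global minimization [15] and for methods based on random sparsification [16]. This leaves a basic question. *Can a network reach stationarity on an arbitrary closed set by exchanging only feasible points, at a rate independent of the dimension, and what is the best such rate?*

We answer both parts. Below, $L$ is the smoothness constant, $\zeta$ the heterogeneity, $\Delta$ the initial gap, $n$ the number of nodes and $\gamma$ the spectral gap.

(1) **Algorithm.** FM-EXTRA uses one proximal step and one exchange of feasible points per iteration, with no leader and no inner loop. Under Assumptions 2.1–2.3 it reaches expected $\epsilon$-stationarity in
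$$O\Big(\frac{n^2}{\gamma}\Big(\frac{L\Delta}{\epsilon^2}+\frac{\zeta L\Delta}{\epsilon^3}+\frac{\zeta^2}{\epsilon^2}\Big)\Big)$$
rounds (Theorem 4.1). On a compact set, the message length is the metric entropy at a scale of order $\epsilon^2$. With diminishing update probabilities, consensus and stationarity are exact in the limit, almost surely (Theorem 4.2).

(2) **Lower bound.** For $\epsilon\zeta\ll L\Delta\le\zeta^2$, there are sets of entropy $\tilde O(s)$ on which every randomized protocol needs $\tilde\Omega(s\zeta L\Delta/\epsilon^3)$ bits (Theorem 5.1). This holds with quadratic costs, a linear regularizer and unlimited local computation. It matches (1) up to logarithms and constants depending on the network.

Several ingredients come from earlier work. The surrogate in Section 4 is the Finito/MISO envelope of Latafat, Themelis and Patrinos [17], whose method has access to the aggregated gradient. Replacing a loop by a coin follows [18], and the multiplier estimate is a dynamic regret argument in the style of [19]. The lower bound uses the lifting theorem of [22] and a pointer problem related to [21]. Encoding guesses of the players' inputs as vertices is borrowed from [20].

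Section 2 formulates the problem, and Section 3 develops the algorithm. Section 4 analyzes it, Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

*Notations.* We write $[n]=\{1,\dots,n\}$. Bold letters stack local variables, as in $\mathbf x=(x_1,\dots,x_n)$, and $n\times n$ matrices act blockwise. The mean of the $x_i$ is $\bar x$, and $\Pi\mathbf x=(x_i-\bar x)_i$. Norms are Euclidean unless marked otherwise, and $\hat\partial$ is the Fréchet subdifferential. We set $\operatorname{prox}_{\alpha R}(z)=\arg\min_y\{R(y)+\|y-z\|^2/(2\alpha)\}$. For compact $\mathcal M$, $H(t)$ is the base-2 logarithm of the size of a smallest $t$-net of $\mathcal M$ contained in $\mathcal M$.

## 2. Preliminaries and Problem Formulation

### 2.1 Graph Theory

The network has $n\ge2$ nodes and a symmetric doubly stochastic weight matrix $W=[w_{ij}]$. For $i\ne j$, the weight $w_{ij}$ is positive exactly when $i$ and $j$ are neighbors.

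**Assumption 2.1.** The graph is undirected, fixed and connected.

The matrix $\mathcal L=(I-W)/2$ then has eigenvalues in $[0,1]$, and its second smallest eigenvalue $\gamma$ is positive.

### 2.2 Problem Formulation

Node $i$ knows a cost $f_i$. All nodes know a set $\mathcal M\subset\mathbb R^d$ and a regularizer $r:\mathcal M\to\mathbb R$. Let $R$ equal $r$ on $\mathcal M$ and $+\infty$ elsewhere. The problem is
$$\min_x\ h(x)=f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{1}$$

**Assumption 2.2.** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$. There is $\zeta>0$ with $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x\in\mathcal M$.

**Assumption 2.3.** The set $\mathcal M$ is nonempty and closed, $r$ is lower semicontinuous, and $h^*=\inf h>-\infty$.

The existence of $\zeta$ and the finiteness of $h^*$ are automatic when $\mathcal M$ is compact.

**Definition 2.1.** The proximal gap of $x\in\mathcal M$ and the residual of $\mathbf x\in\mathcal M^n$ are
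$$\mathcal G(x)=h(x)-\inf_y\{h(y)+4L\|y-x\|^2\},\qquad \mathcal R(\mathbf x)=\frac1n\sum_i\big(L\mathcal G(x_i)+L^2\|x_i-\bar x\|^2\big).$$
We call $\mathbf x$ *$\epsilon$-stationary* if $\mathcal R(\mathbf x)\le\epsilon^2$.

The gap is nonnegative, and it controls near-stationarity in the sense of [23].

**Lemma 2.1.** For each $x\in\mathcal M$ there are $\hat x\in\mathcal M$ and $g\in\hat\partial h(\hat x)$ with $\|\hat x-x\|^2\le\mathcal G(x)/L$ and $\|g\|^2\le100L\mathcal G(x)$.

*Proof.* See Appendix A.

In particular, $\mathcal G(x)=0$ implies $0\in\hat\partial h(x)$. For a smooth manifold and a finite convex $r$, this inclusion is the stationarity condition used in [11].

Unrestricted messages give $O(\epsilon^{-2})$ rounds on a fixed network. Indeed, the nodes can sum their gradients along a spanning tree and take a proximal gradient step of size $1/(3L)$. Each such step lowers $h$ by at least $\mathcal G(x)$.

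## 3. Algorithm Development

### 3.1 Proximal Gradient EXTRA on Nonconvex Sets

Write $\nabla F(\mathbf x)=(\nabla f_i(x_i))_i$. In primal-dual form, PG-EXTRA is
$$\mathbf x_{k+1}\in\operatorname{prox}_{\alpha R}\big((I-\mathcal L)\mathbf x_k-\alpha(\nabla F(\mathbf x_k)+\boldsymbol\lambda_k)\big),\qquad \boldsymbol\lambda_{k+1}=\boldsymbol\lambda_k+\alpha^{-1}\mathcal L\mathbf x_{k+1}.$$
Three difficulties arise on a general set.

First, the proximal map is discontinuous, so nearby inputs can give distant outputs. Second, the iterates reveal only part of the gradient disagreement, so the multiplier need not track it. Third, symmetry can block consensus. For example, two nodes with zero costs at antipodal points of a circle stay antipodal as long as the projections are unique.

**Remark 3.1.** We do not use the convergence theorem of [11], which cannot hold as stated. It makes the Riemannian gradient of $f$ and the proximal displacement of $r$ small simultaneously. Take the unit circle, $f_i(x)=\langle e_1,x\rangle$, $r(x)=\langle e_2,x\rangle$ and identical initial points. The first quantity is small only near $\pm e_1$, where the second stays bounded away from zero.

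### 3.2 Feasible-Message EXTRA Algorithm

Each node keeps an *anchor* $a_{i,k}$, which is one of its earlier iterates, and linearizes its cost there. Anchors move rarely, so the multiplier has time to adapt. They move on private coin flips, which breaks symmetry. A small leak stabilizes the multiplier.

Given a nonincreasing sequence $\theta_k\in(0,1]$, set
$$\alpha=\frac1{3L},\quad \beta=\frac1{16n},\quad \chi=\frac{64}{\beta^2\gamma}=\frac{2^{14}n^2}{\gamma},\quad p_k=\frac{\theta_k}\chi,\quad \rho_k=\frac{\theta_k^2}\chi. \tag{2}$$

> **Algorithm 1 (FM-EXTRA).** Start from any $a_{i,0}\in\mathcal M$ and $\lambda_{i,0}=0$. For $k=0,1,\dots$, each node $i$ does the following.
>
> 1. Compute $x_{i,k}\in\operatorname{prox}_{\alpha R}\big(a_{i,k}-\alpha(\nabla f_i(a_{i,k})+\lambda_{i,k})\big)$.
> 2. Send its neighbors a point $q_{i,k}\in\mathcal M$ with $\|q_{i,k}-x_{i,k}\|\le\rho_k\zeta/L$.
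> 3. Set $\lambda_{i,k+1}=(1-\rho_k)\lambda_{i,k}+\frac{\beta L}2\sum_jw_{ij}(q_{i,k}-q_{j,k})$.
> 4. With probability $p_k$, independently of everything else, set $a_{i,k+1}=x_{i,k}$. Otherwise keep $a_{i,k+1}=a_{i,k}$.

Step 2 permits rounding, and $q_{i,k}=x_{i,k}$ is always allowed. Ties and roundings follow fixed rules. Step 1 has a solution because $R\ge h^*-f$ and $\alpha L<1$.

**Remark 3.2.** A new gradient is needed only when the anchor moves. For $r=0$, Step 1 is a projection, such as a polar decomposition, a hard thresholding or a truncated SVD. In general it requires the joint proximal map of $r$ and $\mathcal M$. This is a real requirement: we know no closed form for an $\ell_1$ penalty on a Stiefel manifold with several columns.

## 4. Convergence Analysis

Assumptions 2.1–2.3 hold throughout this section. In the lemmas and proofs we take $L=1$. This loses nothing, since dividing $h$, $\zeta$ and $\boldsymbol\lambda_k$ by $L$ leaves the iterates unchanged.

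Let $\hat f_i(y;a)=f_i(a)+\langle\nabla f_i(a),y-a\rangle+\frac32\|y-a\|^2$. Smoothness gives
$$\|y-a\|^2\le\hat f_i(y;a)-f_i(y)\le2\|y-a\|^2. \tag{3}$$
Define the global surrogate, its minimum and the suboptimality of the iterates by
$$U_k(y)=R(y)+\frac1n\sum_i\hat f_i(y;a_{i,k}),\qquad \Phi_k=\min U_k\ge h^*,\qquad \delta_{i,k}=U_k(x_{i,k})-\Phi_k.$$
Put $\delta_k=\sum_i\delta_{i,k}$ and
$$X_k=\|\Pi\mathbf x_k\|^2,\quad A_k=\|\Pi\mathbf a_k\|^2,\quad D_k=\|\mathbf x_k-\mathbf a_k\|^2,\quad S_k=\delta_k+\beta(X_k+A_k+D_k).$$

**Lemma 4.1.** $\mathcal R(\mathbf x_k)\le80S_k$.

*Proof.* See Appendix B.

Let $\mathbb E_k$ denote expectation over the coins of iteration $k$, and let $\pi_k=(1-(1-p_k)^n)/n$. The sequence $\pi_k$ is nonincreasing. Since $np_k\le1$, it satisfies $p_k/2\le\pi_k\le p_k$.

**Lemma 4.2.** $\mathbb E_k\Phi_{k+1}\le\Phi_k+\pi_k(\delta_k+\beta X_k-16\beta D_k)$.

*Proof.* See Appendix C.

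It remains to control $\delta_k$ and $X_k$ without continuity of the proximal map. For stacked vectors whose blocks sum to zero, let $\|\mathbf v\|_\dagger^2=\langle\mathbf v,\mathcal L^\dagger\mathbf v\rangle\le\|\mathbf v\|^2/\gamma$, where $\mathcal L^\dagger$ is the pseudoinverse. The blocks of $\boldsymbol\lambda_k$ always sum to zero. We compare $\boldsymbol\lambda_k$ with a moving target:
$$\boldsymbol\mu_k=\Pi\big((3+4\beta)\mathbf a_k-\nabla F(\mathbf a_k)\big),\qquad Z_k=\|\boldsymbol\lambda_k-\boldsymbol\mu_k\|_\dagger^2.$$

**Lemma 4.3.** We have $\|\boldsymbol\mu_k\|_\dagger^2\le(2n\zeta^2+50A_k)/\gamma$ and
$$\mathbb E_kZ_{k+1}\le Z_k-2\beta(\delta_k+\beta X_k+\beta A_k-5\beta D_k)+5\rho_kn\zeta^2/\gamma.$$

*Proof.* See Appendix D.

The lemma does not force $Z_k$ to vanish. It says that the multiplier learns whenever the iterates are poor, which is enough. We now restore $L$ and define
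$$\Delta=\frac1n\sum_i\big(h(a_{i,0})-h^*+5L\|a_{i,0}-\bar a_0\|^2\big).$$
For a common initial point, this is the usual initial gap.

**Theorem 4.1.** Under Assumptions 2.1–2.3, Algorithm 1 satisfies, for every $K\ge1$,
$$\sum_{k<K}\theta_k\,\mathbb E\mathcal R(\mathbf x_k)\le\chi(160L\Delta+\theta_0\zeta^2)+\zeta^2\sum_{k<K}\theta_k^3. \tag{4}$$
Given $\epsilon>0$, take $\theta_k=\theta=\min\{1,\epsilon/(2\zeta)\}$ and $K=\lceil\chi(320L\Delta/\theta+4\zeta^2)/\epsilon^2\rceil$. Then:

1. $\mathbb E\mathcal R(\mathbf x_{\hat k})\le\epsilon^2$ for an independent uniform index $\hat k\in\{0,\dots,K-1\}$.
2. Each node evaluates $O(1+L\Delta/\epsilon^2+\zeta/\epsilon)$ gradients in expectation.
3. If $\mathcal M$ is compact and $\epsilon\le2\zeta$, messages of $\lceil H(\epsilon^2/(4\chi L\zeta))\rceil$ bits suffice.

*Proof.* See Appendix E.

**Theorem 4.2.** Under Assumptions 2.1–2.3, suppose $\sum_k\theta_k=\infty$ and $\sum_k\theta_k^3<\infty$. Then, almost surely, $\mathcal R(\mathbf a_k)\to0$, and every accumulation point of $\{\mathbf a_k\}$ has the form $(x^*,\dots,x^*)$ with $\mathcal G(x^*)=0$.

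*Proof.* See Appendix F.

**Remark 4.1.** The choice $\theta_k=(k+1)^{-1/3}/\log_2(k+2)$ satisfies Theorem 4.2. By (4), it also gives $\min_{k<K}\mathbb E\mathcal R(\mathbf x_k)=O(K^{-2/3}\log K)$.

For $s$-sparse vectors in the unit ball and $t\le1/2$, we have $H(t)=O(s\log(d/t))$. With the other parameters fixed, each link then carries $O(s\epsilon^{-3}\log(d/\epsilon))$ bits in total. For $d_1\times d_2$ matrices of rank at most $s$ in the Frobenius unit ball, the total is $O(s(d_1+d_2)\epsilon^{-3}\log(1/\epsilon))$.

## 5. Communication Lower Bound

We merge nodes $2,\dots,n$ into one party, which can only help the network. Node 1 and this party may run any two-party protocol with public randomness and unlimited computation. The cost is the worst-case number of bits exchanged.

The hard instance hides a descending path with about $1/\epsilon$ junctions. A gradient of norm one can assign slopes of size $\epsilon$ to about $1/\epsilon^2$ orthogonal branches. The nodes must search that many branches at each junction.

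**A pointer problem.** Let $N=2^\ell-1$. A *table* has cells $c=(t,v,j)\in[T]\times[N]\times[m]$, each storing an $\ell$-bit integer. We call the pair $(t,v)$ a *hub* of layer $t$, and write $\operatorname{tail}(c)=(t,v)$.

A table is *valid* if there are $v_1=1$, $v_2,\dots,v_{T+1}\in[N]$ and $j_1,\dots,j_T\in[m]$ such that cell $(t,v_t,j_t)$ stores $v_{t+1}$ for each $t$, and all other cells store zero. These $T$ cells form the *chain*, and the last one is *terminal*.

The search problem $\mathsf P$ is the following. Given $s$ valid tables, name one cell in each so that at least half of the named cells are terminal. On invalid inputs every answer is accepted.

**Lemma 5.1.** If $m\ge200$ and $N\ge s^2mT^2$, every randomized query algorithm that solves $\mathsf P$ with error at most $2/5$ reads more than $smT/200$ bits in the worst case.

*Proof.* See Appendix G.

Let $\mathrm{IP}_b$ be the inner product modulo 2 of two $b$-bit strings. Its discrepancy is at most $2^{-b/2}$, so the next statement is a special case of [22, Theorem 1.2].

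**Lemma 5.2 ([22]).** There are absolute constants $c_1,c_2>0$ and $c_3\ge2$ with the following property. Let a search problem on $n_0$ bits have randomized query complexity $Q$ at error $2/5$, and let $b\ge\max\{64,c_3\log_2n_0\}$. Replace each input bit by $\mathrm{IP}_b$ of two strings, one held by each party. The resulting problem has public-coin communication complexity at least $c_1(Q-c_2)b$ at error $1/3$.

**A landscape for one valid table.** After this replacement, each cell $c$ has a string $\sigma_c\in\{0,1\}^B$, where $B=2\ell b$. Node 1 knows its first half and node 2 its second half. Let $\operatorname{val}(\sigma)$ be the integer obtained from a string $\sigma$ by taking the $\ell$ inner products.

A *claim* is a pair $\kappa=(c,\sigma)$ with $\operatorname{val}(\sigma)\ne0$. If $c$ is in layer $t$, the claim has layer $t$, tail $\operatorname{tail}(c)$ and head $(t+1,\operatorname{val}(\sigma))$. Let $e(\kappa)$ be the Hamming distance from $\sigma$ to $\sigma_c$, and call $\kappa$ *true* if $e(\kappa)=0$. The true claims are the chain cells with their actual strings. We denote them by $\kappa_1,\dots,\kappa_T$. We add a true dummy claim $\kappa_0$ with layer 0, head $(1,1)$ and no cell.

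The ambient space has the following coordinates:

- a height $x^0$;
- $y_{t,v}$ for each $(t,v)\in[T+1]\times[N]$;
- $u_c$ for each cell $c$;
- $z_{c,l,0}$ and $z_{c,l,1}$ for each cell $c$ and each $l\in[B]$.

For $\kappa=(c,\sigma)$, let $\mathbf 1_\kappa$ have ones at $u_c$, at $y_{\operatorname{head}(\kappa)}$ and at $z_{c,l,\sigma(l)}$ for all $l$, with zeros elsewhere. The vector $\mathbf 1_{\kappa_0}$ has a single one, at $y_{1,1}$. The vector $\mathbf 1_c$ has a single one, at $u_c$.

Fix $\eta>0$. Listing the height first, define the vertices
$$E_c=(\eta;\mathbf 1_c),\qquad Q_\kappa=(-2t\eta;\mathbf 1_\kappa),\qquad P_{\kappa\kappa'}=(-(2t+1)\eta;\mathbf 1_\kappa+\mathbf 1_{\kappa'}).$$
Here $t$ is the layer of $\kappa$, and $P_{\kappa\kappa'}$ is defined whenever $\operatorname{head}(\kappa)=\operatorname{tail}(\kappa')$. Let $\Gamma$ be the union of all segments
$$[Q_{\kappa_0},E_c],\qquad [E_c,Q_{(c,\sigma)}],\qquad [Q_\kappa,P_{\kappa\kappa'}],\qquad [Q_{\kappa'},P_{\kappa\kappa'}].$$
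The set $\Gamma$ does not depend on the input.

For $i=1,2$, let $\varphi_c^i(x)$ be the sum of $z_{c,l,1-\sigma_c(l)}$ over the positions $l$ known to node $i$. Define
$$F^i(x)=\sum_c\varphi_c^i(x)\big(u_c+2\eta\,y_{\operatorname{tail}(c)}\big),\qquad \psi(x)=x^0+F^1(x)+F^2(x).$$
The quadratic form $F^i$ depends only on the input of node $i$.

**Lemma 5.3.** Suppose $B\ge3$, $(2T+2)\eta\le1$ and $4\eta^2m\le1$. Then:

1. Every point of $\Gamma$ has at most $2B+5$ nonzero entries and norm at most $2\sqrt B$. Every segment has length at most $2\sqrt B$.
2. $\|\nabla^2F^i\|\le4\sqrt B$ for $i=1,2$.
3. At each point of $\Gamma$ other than $Q_{\kappa_T}$, some unit direction along a segment has directional derivative of $\psi$ at most $-\eta/(2\sqrt B)$.

*Proof.* See Appendix H.

**Theorem 5.1.** For each $n\ge2$ there are constants $c,C>0$, depending only on $n$, with the following property. Let $s\ge1$ be an integer, let $0<\epsilon\le\zeta/2$, and put $\omega=\log_2(s\zeta/\epsilon)$. Suppose
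$$C\epsilon\zeta\omega^3\le L\Delta\le\zeta^2.$$
Then there are a compact set $\mathcal M$, a linear $r$, a point $x_0\in\mathcal M$ and a family of quadratic costs $(f_1,\dots,f_n)$ such that:

1. Every member of the family satisfies Assumptions 2.2–2.3 and $h(x_0)-h^*\le\Delta$.
2. Points of $\mathcal M$ have $O(s\omega^2)$ nonzero entries, and $H(t\zeta/L)=O(s(\omega^2+\log(1/t)))$ for $0<t\le1/2$.
3. Any protocol that, on every member, outputs an $\epsilon$-stationary $\mathbf x$ with probability at least $2/3$ must exchange at least
$$c\,\frac{s\,\zeta L\Delta}{\epsilon^3\omega^9}\quad\text{bits}.$$

*Proof.* See Appendix I.

**Remark 5.1.** Suppose each message is a point of $\mathcal M$ specified to accuracy $(\zeta/L)(\epsilon/\zeta)^{O(1)}$. It then takes $O(s\omega^2)$ bits, so $\Omega(\zeta L\Delta/(\epsilon^3\omega^{11}))$ rounds are necessary. Some limit on precision is needed, because one exact real number can encode the whole input.

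In the same range, FM-EXTRA with target $\epsilon/\sqrt3$ succeeds with probability at least $2/3$, by Markov's inequality. On a fixed network it uses $O(\zeta L\Delta/\epsilon^3)$ rounds of such messages. Thus its round and bit complexities are both optimal in the worst case, up to powers of $\omega$.

The lower bound also holds for a weaker notion of solution. Its proof uses only that the output of node 1 is near a point with a small subgradient.

## 6. Conclusion

For smooth costs of bounded heterogeneity, feasible points alone suffice for distributed stationarity on any closed set with an available proximal map. The dimension then enters only through the length of one feasible message. In the worst case, this costs one additional factor of $1/\epsilon$ in the number of rounds, and no protocol with messages of that length avoids it beyond logarithms.

Three limitations remain. We do not claim that the factor $n^2/\gamma$ is optimal. The lower bound covers $L\Delta\le\zeta^2$ and uses a specially built nonsmooth set, so it is consistent with the $O(1/K)$ rates for smooth manifolds in [7, 8, 9]. Finally, the constants in (2) were chosen to shorten the proofs, and we have not tested the algorithm numerically.

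## Appendix A. Proof of Lemma 2.1

The function $h+5L\|\cdot-x\|^2$ is coercive and lower semicontinuous, so it has a minimizer $\hat x$. Then
$$h(\hat x)+5L\|\hat x-x\|^2\le h(x)\le\mathcal G(x)+h(\hat x)+4L\|\hat x-x\|^2.$$
Hence $L\|\hat x-x\|^2\le\mathcal G(x)$. Optimality of $\hat x$ gives $g=10L(x-\hat x)\in\hat\partial h(\hat x)$. ∎

## Appendix B. Proof of Lemma 4.1

In Appendices B–D we omit the index $k$ and mark iteration $k+1$ by a superscript $+$.

By (3), for every $y$,
$$h(x_i)\le U(x_i)\le\delta_i+U(y)\le\delta_i+h(y)+4\|y-x_i\|^2+\frac4n\sum_j\|x_i-a_j\|^2.$$
So $\mathcal G(x_i)\le\delta_i+\frac4n\sum_j\|x_i-a_j\|^2$. Moreover,
$$\frac1{n^2}\sum_{i,j}\|x_i-a_j\|^2=\frac{X+A}n+\|\bar x-\bar a\|^2\le\frac{X+A+D}n.$$
Therefore $\mathcal R(\mathbf x)\le(\delta+5X+4A+4D)/n\le80S$, because $1/n=16\beta$. ∎

## Appendix C. Proof of Lemma 4.2

Let $I$ be the set of nodes whose coins succeed. If $I$ is empty, then $\Phi^+=\Phi$. Otherwise, for each $i\in I$, inequality (3) gives
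$$\Phi^+\le U^+(x_i)\le\Phi+\delta_i+\frac1n\sum_{j\in I}\big(2\|x_i-x_j\|^2-\|x_i-a_j\|^2\big).$$
Keep only the negative term with $j=i$, and average over $i\in I$. The differences $x_i-x_j$ vanish unless $|I|\ge2$, so
$$\Phi^+-\Phi\le\frac1{|I|}\sum_{i\in I}\Big(\delta_i-\frac{\|x_i-a_i\|^2}n\Big)+\frac1n\sum_{i,j\in I}\|x_i-x_j\|^2.$$
By symmetry, each $i$ has expected weight $\Pr(I\neq\emptyset)/n=\pi$ in the first sum. Two distinct nodes both lie in $I$ with probability $p^2$, and $\sum_{i,j}\|x_i-x_j\|^2=2nX$. Hence
$$\mathbb E_k\Phi^+-\Phi\le\pi(\delta-D/n)+2p^2X.$$
Finally, $2p^2\le4p\pi\le\beta\pi$ and $1/n=16\beta$. ∎

## Appendix D. Proof of Lemma 4.3

*Size of the target.* The average over $j$ of $\sum_i\|a_i-a_j\|^2$ is $2A$, so some $j$ has $\sum_i\|a_i-a_j\|^2\le2A$. Applying Assumption 2.2 at $a_j\in\mathcal M$ gives $\|\Pi\nabla F(\mathbf a)\|\le\sqrt n\,\zeta+\sqrt{2A}$. Thus $\|\boldsymbol\mu\|\le\sqrt n\,\zeta+5\sqrt A$, which proves the first claim.

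*The key inequality.* Let $b_i=3a_i-\nabla f_i(a_i)$. Up to a constant, $U(y)=R(y)+\frac32\|y\|^2-\langle\bar b,y\rangle$. Step 1 therefore says that $x_i$ minimizes $U(y)-\langle b_i-\bar b-\lambda_i,y\rangle$. Comparing with a minimizer $y^*$ of $U$,
$$\delta_i\le\langle b_i-\bar b-\lambda_i,\ x_i-y^*\rangle.$$
The vectors $b_i-\bar b-\lambda_i$ sum to zero, so $\delta\le\langle\Pi\mathbf b-\boldsymbol\lambda,\mathbf x\rangle$. Also,
$$2\langle\Pi\mathbf a,\mathbf x\rangle=X+A-\|\Pi(\mathbf x-\mathbf a)\|^2\ge X+A-D.$$
Since $\boldsymbol\mu=\Pi\mathbf b+4\beta\Pi\mathbf a$, we obtain
$$\langle\boldsymbol\mu-\boldsymbol\lambda,\mathbf x\rangle\ge\delta+2\beta(X+A-D). \tag{5}$$

*A step with a fixed target.* Let $\boldsymbol\lambda^\circ=(1-\rho)\boldsymbol\lambda+\beta\mathcal L\mathbf x$. We use the three relations
$$\langle\boldsymbol\lambda-\boldsymbol\mu,\mathcal L\mathbf x\rangle_\dagger=\langle\boldsymbol\lambda-\boldsymbol\mu,\mathbf x\rangle,\qquad \|\mathcal L\mathbf x\|_\dagger^2\le X,$$
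$$-2\langle\boldsymbol\lambda-\boldsymbol\mu,\boldsymbol\lambda\rangle_\dagger=\|\boldsymbol\mu\|_\dagger^2-Z-\|\boldsymbol\lambda\|_\dagger^2.$$
Expanding the square gives
$$\|\boldsymbol\lambda^\circ-\boldsymbol\mu\|_\dagger^2\le(1-\rho)Z+\rho\|\boldsymbol\mu\|_\dagger^2-2\beta\langle\boldsymbol\mu-\boldsymbol\lambda,\mathbf x\rangle+2\beta^2X+(2\rho^2-\rho)\|\boldsymbol\lambda\|_\dagger^2.$$
The last term is nonpositive because $\rho\le1/2$. Insert (5) and multiply by $1+\rho\in[1,2]$:
$$(1+\rho)\|\boldsymbol\lambda^\circ-\boldsymbol\mu\|_\dagger^2\le Z+2\rho\|\boldsymbol\mu\|_\dagger^2-2\beta(\delta+\beta X+2\beta A-4\beta D). \tag{6}$$

*Drift and rounding.* Let $g_i=(3+4\beta)(x_i-a_i)-\nabla f_i(x_i)+\nabla f_i(a_i)$, so that $\|\mathbf g\|^2\le25D$. If $\xi_i\in\{0,1\}$ is the coin of node $i$, then
$$\boldsymbol\lambda^+-\boldsymbol\mu^+=(\boldsymbol\lambda^\circ-\boldsymbol\mu)+\big(\beta\mathcal L(\mathbf q-\mathbf x)-p\Pi\mathbf g\big)-\Pi\big((\xi_i-p)g_i\big)_i.$$
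Only the last term is random. It has mean zero and expected squared $\dagger$-norm at most $25pD/\gamma$. Apply Young's inequality to the first two terms, using $1+1/\rho\le2/\rho$ and $\|\mathbf q-\mathbf x\|^2\le n\rho^2\zeta^2$. This gives
$$\mathbb E_kZ^+\le(1+\rho)\|\boldsymbol\lambda^\circ-\boldsymbol\mu\|_\dagger^2+4\beta^2\rho n\zeta^2+\Big(\frac{100p^2}\rho+25p\Big)\frac D\gamma. \tag{7}$$
By (2), we have $p^2/\rho=1/\chi$, $p\le1/\chi$, $\rho\le1/\chi$ and $1/(\chi\gamma)=\beta^2/64$. So the last term of (7) is at most $2\beta^2D$. The first claim gives $2\rho\|\boldsymbol\mu\|_\dagger^2\le4\rho n\zeta^2/\gamma+2\beta^2A$. Combining these bounds with (6), (7) and $4\beta^2\le1/\gamma$ proves the lemma. ∎

## Appendix E. Proof of Theorem 4.1

Let $V_k=\Phi_k-h^*+\pi_kZ_k/\beta\ge0$. Add Lemma 4.2 to $\pi_k/\beta$ times Lemma 4.3. Since $\pi_{k+1}\le\pi_k$ and $\rho_kn/(\beta\gamma)=\theta_k^2/1024$,
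$$\mathbb E_kV_{k+1}\le V_k-\pi_k(\delta_k+\beta X_k+2\beta A_k+6\beta D_k)+\tfrac5{1024}\pi_k\theta_k^2\zeta^2.$$
The bracket is at least $S_k$. Sum over $k$ and use $\theta_k/(2\chi)\le\pi_k\le\theta_k/\chi$:
$$80\sum_{k<K}\theta_k\mathbb ES_k\le160\chi V_0+\zeta^2\sum_{k<K}\theta_k^3. \tag{8}$$

By (3), $\Phi_0\le\frac1n\sum_iU_0(a_{i,0})\le\frac1n\sum_ih(a_{i,0})+4A_0/n$. Since $\boldsymbol\lambda_0=0$, Lemma 4.3 gives
$$\frac{\pi_0Z_0}\beta\le\frac{\theta_0(2\zeta^2+50A_0/n)}{1024}\le\frac{\theta_0\zeta^2}{512}+\frac{A_0}n.$$
Hence $V_0\le\Delta+\theta_0\zeta^2/512$. Now (4) follows from (8) and Lemma 4.1 after restoring $L$.

For constant $\theta$, dividing (4) by $\theta K$ gives
$$\mathbb E\mathcal R(\mathbf x_{\hat k})\le\frac{160\chi L\Delta}{\theta K}+\frac{\chi\zeta^2}K+\theta^2\zeta^2\le\frac{\epsilon^2}2+\frac{\epsilon^2}4+\frac{\epsilon^2}4.$$
The expected number of gradients per node is at most $1+\theta K/\chi$, which proves the second statement. For the third, round $x_{i,k}$ to a fixed net of radius $\rho_k\zeta/L=\epsilon^2/(4\chi L\zeta)$ and send the index of the net point. ∎

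## Appendix F. Proof of Theorem 4.2

Call iteration $k$ *active* if some coin succeeds. This event has probability $n\pi_k$ and is independent of $S_k$. By (8), the sum of $S_k$ over active iterations has finite expectation. Thus $S_k\to0$ along active iterations, almost surely. Since $\sum_kp_k=\infty$, the coin of each node succeeds infinitely often, almost surely.

When the coin of node $i$ succeeds, Lemma 4.1 gives $\mathcal G(a_{i,k+1})=\mathcal G(x_{i,k})\le80nS_k$. At every active iteration, $A_{k+1}\le2A_k+2D_k\le2S_k/\beta$. An anchor changes only when its coin succeeds. Therefore $\mathcal G(a_{i,k})\to0$ for every $i$ and $A_k\to0$, so $\mathcal R(\mathbf a_k)\to0$.

Any accumulation point consequently has equal blocks $x^*\in\mathcal M$. For every $y$,
$$h(a_{i,k})\le\mathcal G(a_{i,k})+h(y)+4\|y-a_{i,k}\|^2.$$
Passing to the limit by lower semicontinuity gives $\mathcal G(x^*)=0$. ∎

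## Appendix G. Proof of Lemma 5.1

Suppose an algorithm reads at most $smT/200$ bits. Let each query reveal a whole cell, and make the algorithm read its $s$ output cells before stopping. It then makes at most $Q=smT/100$ queries. Fix its random seed. In every table, draw $v_2,\dots,v_{T+1}$ and $j_1,\dots,j_T$ independently and uniformly.

*Chain cells are read in order.* Fix a table, a layer $t\ge2$ and all random variables except $v_t$. This variable affects only the content of chain cell $t-1$ and the position of chain cell $t$. The run with both cells set to zero is independent of $v_t$, and it agrees with the actual run until one of them is read. Its first $Q$ queries touch hub $(t,v_t)$ with probability at most $Q/N$.

Hence chain cell $t$ is read before chain cell $t-1$ has been read with probability at most $Q/N$. By a union bound, this happens in some table and layer with probability at most $sTQ/N\le1/100$.

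*Most chain cells are expensive.* Call a chain cell *cheap* if it is among the first $\lfloor m/20\rfloor$ distinct cells read in its hub. Fix all variables except its slot $j_t$. The run with this cell set to zero is independent of $j_t$, and it agrees with the actual run until the cell is read. So the cell is cheap with probability at most $1/20$. By Markov's inequality, at least $sT/4$ cells are cheap with probability at most $1/5$.

Suppose neither exceptional event occurs and the algorithm succeeds. It has then read at least $sT/2$ chain cells, and more than $sT/4$ of them are not cheap. These lie in distinct hubs, so the number of queries exceeds $smT/80>Q$, a contradiction. The success probability is therefore at most $1/5+1/100<3/5$ for every seed. ∎

## Appendix H. Proof of Lemma 5.3

The first statement follows by counting coordinates. All entries lie in $[-1,1]$, at most $2B+5\le4B$ of them are nonzero, and at most $B+3$ change along a segment, each by at most one.

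For the second, write $F^i(x)=\langle G_ix,Jx\rangle$, where $(G_ix)_c=\varphi_c^i(x)$ and $(Jx)_c=u_c+2\eta y_{\operatorname{tail}(c)}$. The rows of $G_i$ have disjoint supports and at most $B$ ones, so $\|G_i\|\le\sqrt B$. Each hub is the tail of at most $m$ cells, so $\|J\|\le1+2\eta\sqrt m\le2$. Thus $\|\nabla^2F^i\|\le4\sqrt B$.

For the third, parametrize each segment by $\tau\in[0,1]$ from its first endpoint to its second. Let $t$ be the layer of $\kappa$, and write $e=e(\kappa)$ and $e'=e(\kappa')$. On the segments involving $\kappa$, the tail coordinate of $\kappa$ is zero, since only hubs of layers $t+1$ and $t+2$ are used. Substitution gives the following values.

| Segment | $\psi$ | $d\psi/d\tau$ |
|---|---|---|
| (a) $[Q_{\kappa_0},E_c]$ | $\eta\tau$ | $\eta$ |
| (b) $[E_c,Q_\kappa]$ | $\eta-(2t+1)\eta\tau+e\tau$ | $e-(2t+1)\eta$ |
| (c) $[Q_\kappa,P_{\kappa\kappa'}]$ | $-(2t+\tau)\eta+e+e'\tau(\tau+2\eta)$ | $-\eta+2e'(\tau+\eta)$ |
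| (d) $[Q_{\kappa'},P_{\kappa\kappa'}]$ | $-(2t+2-\tau)\eta+e\tau^2+e'(1+2\eta\tau)$ | $\eta+2e\tau+2\eta e'$ |

In (a) and (d) the derivative is at least $\eta$. In (b) it is at most $-\eta$ if $\kappa$ is true. Otherwise it is at least $\eta$, because $(2T+2)\eta\le1$. In (c) it equals $-\eta$ if $\kappa'$ is true, and is at least $\eta$ otherwise. So $\psi$ is monotone on each segment, with derivative at least $\eta$ in absolute value.

Every vertex except $Q_{\kappa_T}$ is the higher endpoint of some segment:

- $E_c$, by (a);
- $P_{\kappa\kappa'}$, by (d);
- $Q_\kappa$ for a false claim $\kappa$, by (b);
- $Q_{\kappa_t}$ for $0\le t<T$, by (c) with $\kappa'=\kappa_{t+1}$.

Every other point of $\Gamma$ is interior to a segment. Dividing the derivative by the segment length proves the statement. ∎

## Appendix I. Proof of Theorem 5.1

Replacing $h(x)$ by $(\zeta^2/L)h(Lx/\zeta)$ converts an instance with $L=\zeta=1$ into a general one. It multiplies gaps by $\zeta^2/L$ and $\mathcal R$ by $\zeta^2$. So assume $L=\zeta=1$ and $C\epsilon\omega^3\le\Delta\le1$.

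*Parameters.* For a constant $C_1\ge1$ chosen below, set
$$\eta=C_1\epsilon\omega^3,\qquad m=\lfloor1/(4\eta^2)\rfloor,\qquad T=\lfloor\Delta/(4\eta)\rfloor.$$
Let $\ell$ be minimal with $N=2^\ell-1\ge s^2mT^2$. The problem $\mathsf P$ has $n_0=sTNm\ell$ input bits. Take the smallest $b$ allowed by Lemma 5.2.

Since $\eta\ge\epsilon$, we have $m\le\epsilon^{-2}$ and $T\le\epsilon^{-1}$. Hence $\ell,b=O(\omega)$ and $B\le C_0\omega^2$, where $C_0\geq1$ is absolute and does not depend on $C_1$. Choose $C_1=320(nC_0)^{3/2}$, so that
$$\eta\ge320(nB)^{3/2}\epsilon. \tag{9}$$
Then choose $C$ so large that $T\ge1$ and $m$ exceeds any absolute constant required below. We have $(2T+2)\eta\le4T\eta\le1$, so Lemmas 5.1 and 5.3 apply.

*The instance.* Put $\Lambda=2\sqrt{Bs}$ and $\nu=1/(4n\sqrt B\Lambda^2)$. Let $\mathcal M=\Lambda^{-1}\Gamma^s$, with one block $x^{(j)}$ for each table. Let $F_j^i$ and $\psi_j$ be the functions built from table $j$. Define
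$$f_i(x)=n\nu\sum_{j=1}^sF_j^i(\Lambda x^{(j)})\quad(i=1,2),\qquad f_i=0\quad(i>2).$$
Let $r(x)$ be $\nu$ times the sum of the heights of the points $\Lambda x^{(j)}$. Then $h(x)=\nu\sum_j\psi_j(\Lambda x^{(j)})$ on $\mathcal M$. Let every block of $x_0$ equal $Q_{\kappa_0}/\Lambda$.

By Lemma 5.3, $\mathcal M$ lies in the unit ball, and each $f_i$ is a quadratic form whose Hessian has norm at most one. Thus $\|\nabla f_i\|\le1$ on $\mathcal M$, and Assumption 2.2 holds. The same lemma shows that $Q_{\kappa_T}$ is the only possible minimizer of $\psi_j$ on the compact set $\Gamma$. So $h(x_0)-h^*=2\nu sT\eta\le\Delta$, which proves the first statement.

The sparsity bound also follows from Lemma 5.3. There are at most $TNm2^B+1=2^{O(B)}$ claims, and hence $2^{O(B)}$ segments. Each scaled segment has length at most $s^{-1/2}$. Covering every block to accuracy $t/\sqrt s$ gives $H(t)=O(s(B+\log(1/t)))$, which proves the second statement.

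*Stationarity reveals terminal cells.* Suppose $\mathcal R(\mathbf x)\le\epsilon^2$, so that $\mathcal G(x_1)\le n\epsilon^2$. Lemma 2.1 gives $\hat x\in\mathcal M$ and $g\in\hat\partial h(\hat x)$ with
$$\|\hat x-x_1\|^2\le n\epsilon^2,\qquad\|g\|^2\le100n\epsilon^2.$$
Suppose $\Lambda\hat x^{(j)}$ is not the point $Q_{\kappa_T}$ of table $j$. Move that block alone in the direction from Lemma 5.3. The Fréchet subgradient inequality then gives
$$\|g^{(j)}\|\ge\frac{\nu\Lambda\eta}{2\sqrt B}=\frac\eta{16nB^{3/2}\sqrt s}.$$
By (9), the number of such blocks is at most $25600(nB)^3\epsilon^2s/\eta^2\le s/4$.

The number of blocks with $\Lambda\|x_1^{(j)}-\hat x^{(j)}\|\ge1/2$ is at most $16nB\epsilon^2s\le s/4$, again by (9). At least $s/2$ blocks remain. In each of them, the terminal cell is the only cell whose coordinate $u_c$ in $\Lambda x_1^{(j)}$ exceeds $1/2$.

Node 1 can therefore solve the lifted problem $\mathsf P$ by choosing a largest coordinate $u_c$ in each block. Announcing its answer costs at most $s\lceil\log_2(TNm)\rceil\le sb$ further bits. By Lemmas 5.1 and 5.2, the original protocol exchanges at least
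$$c_1\Big(\frac{smT}{200}-c_2\Big)b-sb=\Omega(smT)=\Omega\Big(\frac{s\Delta}{\eta^3}\Big)$$
bits, since $m$ is large. Substituting $\eta=C_1\epsilon\omega^3$ proves the third statement. ∎
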